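# FACTOR SELECTION IN SELF-PREDICTIVE WORLD MODELS, ONE COORDINATE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A world model trained to predict its own features can reduce its loss by choosing features that are easy to predict. The main theorem of *Representation Selection in End-to-End Feature-Predictive World Models* quantifies this preference. If one factor has predictive advantage $\gamma>0$, a near-optimal whitened encoder keeps at most $(\zeta+\xi)/\gamma$ energy outside that factor, where $\zeta$ is a closure cost and $\xi$ is the excess risk. We give a simpler proof of the full theorem, including its stronger form for linear predictors. We rotate the latent coordinates so that the $j$th is orthogonal to the first $j-1$ singular functions of the advantaged factor. The theorem then follows by summing a one-line estimate over the coordinates. The argument needs no spectral expansion, trace inequality, or auxiliary lemma.

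## 1 INTRODUCTION

End-to-end latent world models use one encoder to supply both the input and the target of a predictor (Maes et al., 2026). With few latent coordinates, the prediction loss therefore helps decide which factors of a scene are represented. Anonymous (2027), hereafter *the source paper*, calls the resulting preference predictability bias. Its Theorem 1 bounds the energy that a near-optimal encoder can spend outside a predictively advantaged factor.

The difficulty is that the $d$ coordinates compete. Any one of them could be the most predictable function, but orthogonality prevents them all from being so. The source paper handles this competition collectively. It measures how much of each singular direction the encoder occupies, derives constraints on these weights, and balances the weight missing from the top of the spectrum against the weight in the tail.

We remove the competition by a change of basis. After a suitable rotation, the factor part of coordinate $j$ is at most as predictable as the $j$th singular function, so each coordinate can be estimated separately. Such bases are classical in linear algebra. The observation here is that one of them also controls the residual energy, with the required constant.

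This note provides two results:

- A short, self-contained proof of the selection theorem and its linear variant, with no added hypothesis (Appendix A.1).
- The optimal dependence of the bound on all $d$ leading singular values, which follows from the same estimate (Appendix A.2).

## 2 Related Work

**Predictability in learned representations.** Wu & Noé (2020) characterize optimal dynamical features through Koopman singular functions. Sobal et al. (2022) show that joint-embedding models can concentrate on slow distractors, and Tang et al. (2023) relate self-predictive learning to spectral decomposition. You et al. (2026) study the content and closure quantities used below. The setting and statement of Theorem 1 come from the source paper, as does the strategy of bounding predictable content and comparing with a reference model. Its proof is the only earlier one we know.

**Trace maximization and its stability.** The source paper's occupancy argument adapts the usual proof of the maximum principle of Fan (1949). Vu & Lei (2013, Lemma 4.2) and Li (2026) bound the distance to a leading eigenspace by a trace deficit. Klindt et al. (2026) and Das et al. (2026) prove related stability results for joint-embedding objectives. These results concern one distinguished $d$-dimensional subspace, which a gap after the $d$th eigenvalue identifies. Factor selection must also hold when that gap vanishes, as it does in the source paper's controlled example, where $d=8$ and fifteen background directions are tied.

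**Bases adapted to singular vectors.** Finding a vector in a subspace that is orthogonal to the leading eigenvectors is the dimension count behind the Courant–Fischer and Wielandt minimax principles (Bhatia, 1997, Chapter III). The closest precedent for our argument is the proof in Blum et al. (2020, Chapter 3) that greedily chosen singular vectors span a best-fit subspace. We borrow that choice of basis and track, in addition, the residual part of each basis vector.

## 3 Why Factor Selection Reduces to Single Coordinates

This section fixes the setting, states the theorem, and compares the two arguments. The proofs are in Appendix A.

### 3.1 A reference factor splits the observable space

Let $(X_t)$ be a stationary Markov process with marginal $\mu$. Its Koopman operator on real $L^2(\mu)$ is

$$(\mathcal Ku)(x)=\mathbb E[u(X_{t+1})\mid X_t=x].$$

For an observable factor $B$, let $P$ be conditional expectation given $B$, and put $Q=I-P$. These are complementary orthogonal projections. Operators act coordinatewise on $f=(f_1,\dots,f_d)$, and $\|f\|^2=\sum_j\|f_j\|_{L^2}^2$. The *risk* of an encoder $f$ with predictor $g$, and the *residual energy* of $f$, are

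$$L(f,g)=\mathbb E\,\big|f(X_{t+1})-g(f(X_t))\big|^2,\qquad v(f)=\|Qf\|^2.$$

Let $\Pi_f$ be the orthogonal projection onto $\operatorname{span}(f_1,\dots,f_d)$. The *closure cost* of $f$ is $\delta^2(f)=\|\mathcal Kf-\Pi_f\mathcal Kf\|^2$.

Fix a subspace $\mathcal N$ of centered functions of $B$, a subspace $\mathcal D\subset\ker P$, and a model class with infimal risk $L^*$. The source paper imposes four conditions.

1. **Whitening.** Each admissible encoder has orthonormal coordinates in $\mathcal N\oplus\mathcal D$.
2. **Separation.** Either $\mathcal KP=P\mathcal K$, as in its appendix, or $\mathcal N$ and $\mathcal D$ are $\mathcal K$-invariant, as in its main text. Both versions give $\mathcal K\mathcal N\perp\mathcal K\mathcal D$, which is all we use.
3. **Dimension.** The restriction $\mathcal K|_{\mathcal N}$ has a top right singular frame $e=(e_1,\dots,e_d)$, with squared singular values $\lambda_1\ge\dots\ge\lambda_d$. That is, the $e_j\in\mathcal N$ are orthonormal, $\|\mathcal Ke_j\|^2=\lambda_j$, and
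$$\|\mathcal Ku\|^2\le\lambda_j\|u\|^2\quad\text{for all }u\in\mathcal N\text{ orthogonal to }e_1,\dots,e_{j-1}.\tag{1}$$
4. **Realizability.** The class contains $(e,g_e)$, where $g_e$ is the linear predictor defined by $g_e\circ e=\Pi_e\mathcal Ke$.

The residual norm, predictive advantage, and reference closure cost are

$$\rho=\|\mathcal K|_{\mathcal D}\|_{\rm op},\qquad \gamma=\lambda_d-\rho^2,\qquad \zeta=\delta^2(e).$$

### 3.2 Each coordinate pays for its own residual energy

**Theorem 1 (Factor selection; Anonymous, 2027).** *Assume conditions 1–4 and $\gamma>0$. If an admissible encoder $f$ and a predictor $g$ satisfy $L(f,g)\le L^*+\xi$, then*

$$\boxed{\gamma\,v(f)\le\zeta+\xi.}$$

*If $g$ is linear, then $\gamma\,v(f)+\delta^2(f)\le\zeta+\xi$.*

In particular, when $\zeta=\xi=0$, the encoder is almost surely a function of $B$.

The mechanism is visible in a single coordinate. After the rotation, coordinate $j$ gains predictable content at rate at most $\lambda_j$ on its energy in $\mathcal N$, and at rate at most $\rho^2$ on its energy in $\mathcal D$. Compared with $e_j$, it therefore loses at least $\gamma$ per unit of residual energy. Table 1 shows which parts of the earlier proof this replaces.

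| Step | Source paper | This note |
|---|---|---|
| Spectral input | A complete singular basis of $\mathcal N$ | The $d$ given functions $e_j$ |
| Use of orthonormality | Occupancy weights, bounded by an operator inequality and summed by completeness | A $d$-dimensional space has a unit vector orthogonal to any $d-1$ vectors |
| Content bound | A head–tail rearrangement, combined with a separate residual bound | One inequality, summed over coordinates |
| Passage to risk | A conditional-mean lemma and a projection lemma | One expanded square |

Table 1: Ingredients of the two proofs.

One could also obtain the content bound by applying Fan's principle to the shifted form $\|\mathcal Ku\|^2+\gamma\|Qu\|^2$. That route leaves the competition between coordinates inside the cited theorem. The proof in Appendix A.1 resolves it directly.

### 3.3 The same estimate gives the optimal spectral dependence

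Coordinate $j$ in fact loses content at rate at least $\gamma_j=\lambda_j-\rho^2\ge\gamma$. Retaining these rates refines the bound when $v(f)>1$.

**Proposition 2 (Optimal cost of residual energy).** *Under the hypotheses of Theorem 1, write $v(f)=d-m+s$ with $m\in\{1,\dots,d\}$ and $s\in[0,1]$. Then*

$$s\,\gamma_m+\sum_{j>m}\gamma_j\le\zeta+\xi.\tag{2}$$

*For every such $m,s$ and all $1\ge\lambda_1\ge\dots\ge\lambda_d>\rho^2\ge0$, equality holds for some finite-state process and model satisfying the hypotheses.*

## 4 Limitations

The result remains a population statement under exact whitening, factor separation, and realizability. It does not describe training dynamics or control performance. The rotation depends on the unknown singular functions, so it is a tool for analysis only.

## 5 Conclusion

Predictable content and residual energy do not depend on the orthonormal basis of the latent space. In a basis adapted to the reference singular functions, their trade-off holds coordinate by coordinate, and the selection theorem follows by summation.

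## AI USE STATEMENT

An AI model developed and wrote this note. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

Section 3.1 lists every hypothesis, and Appendix A contains complete proofs. No cited result is used as a step in them.

## A Assumptions and Proofs

Condition 3 is the variational definition of leading singular functions, and it allows ties. If they are instead taken from a singular value decomposition, (1) is immediate: $u=\sum_{i\ge j}c_ie_i$ has $\|\mathcal Ku\|^2=\sum_{i\ge j}\lambda_ic_i^2\le\lambda_j\|u\|^2$.

The spaces $\mathcal N$ and $\mathcal D$ may be infinite-dimensional, and $L^*$ need not be attained. A near-optimal model has finite risk, so $g\circ f$ is square-integrable.

### A.1 Proof of Theorem 1

**Rotate.** Choose unit vectors $h_d,h_{d-1},\dots,h_1$ in $\operatorname{span}(f_1,\dots,f_d)$, in that order, with

$$h_j\perp e_1,\dots,e_{j-1},\;h_{j+1},\dots,h_d.$$

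Each choice is possible because it imposes $d-1$ linear conditions in dimension $d$. The $h_j$ form an orthonormal basis of the span, so $h=Rf$ for an orthogonal matrix $R$. Hence $\|\mathcal Kh\|=\|\mathcal Kf\|$, and the numbers $v_j=\|Qh_j\|^2$ sum to $v(f)$.

**Bound each coordinate.** The function $Ph_j\in\mathcal N$ has squared norm $1-v_j$. It is orthogonal to $e_1,\dots,e_{j-1}$, because both $h_j$ and $Qh_j\in\mathcal D$ are. Separation and (1) give

$$\|\mathcal Kh_j\|^2=\|\mathcal KPh_j\|^2+\|\mathcal KQh_j\|^2\le\lambda_j(1-v_j)+\rho^2v_j\le\lambda_j-\gamma v_j.\tag{3}$$

Summing over $j$ yields $\|\mathcal Kf\|^2\le\|\mathcal Ke\|^2-\gamma v(f)$.

**Compare risks.** Expand the square, using stationarity for the first term and conditioning on $X_t$ in the cross term:

$$L(f,g)=d-2\langle\mathcal Kf,g\circ f\rangle+\|g\circ f\|^2=d-\|\mathcal Kf\|^2+\|\mathcal Kf-g\circ f\|^2.\tag{4}$$

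For the model $(e,g_e)$, the last term is $\zeta$ by definition. Since $L^*\le L(e,g_e)$,

$$\xi\ \ge\ L(f,g)-L(e,g_e)\ \ge\ \gamma v(f)+\|\mathcal Kf-g\circ f\|^2-\zeta.\tag{5}$$

The squared norm is nonnegative, which proves the first claim. If $g$ is linear, the coordinates of $g\circ f$ lie in $\operatorname{span}(f_1,\dots,f_d)$, so the squared norm is at least $\delta^2(f)$. This proves the second. ∎

The rotated frame $h$ is never used as a model, so the model class need not be closed under rotations.

### A.2 Proof of Proposition 2

**The bound.** Omitting the last inequality in (3) gives $\|\mathcal Kh_j\|^2\le\lambda_j-\gamma_jv_j$. The comparison (5) then gives $\sum_j\gamma_jv_j\le\zeta+\xi$. Since $0\le v_j\le1$ and the $\gamma_j$ are nonincreasing,

$$\sum_j\gamma_jv_j=\gamma_mv(f)+\sum_j(\gamma_j-\gamma_m)v_j\ \ge\ \gamma_mv(f)+\sum_{j>m}(\gamma_j-\gamma_m)=s\gamma_m+\sum_{j>m}\gamma_j.$$

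**A process attaining equality.** We use refresh chains like those in the source paper. Let $X=(B_1,\dots,B_d,S_1,\dots,S_d)$ consist of independent stationary two-valued chains, each with mean zero and variance one. At each step, $B_j$ is retained with probability $\sqrt{\lambda_j}$ and $S_j$ with probability $\rho$. A chain that is not retained is redrawn from its marginal. Thus $\mathcal KB_j=\sqrt{\lambda_j}\,B_j$ and $\mathcal KS_j=\rho S_j$.

Take $B=(B_1,\dots,B_d)$, $\mathcal N=\operatorname{span}(B_j)$, and $\mathcal D=\operatorname{span}(S_j)$. Admit all whitened encoders in $\mathcal N\oplus\mathcal D$ and all predictors. Conditions 1–4 hold with $e_j=B_j$ and $\zeta=0$. By (3) and (4), $L^*=L(e,g_e)=d-\sum_j\lambda_j$. Define

$$f_j=B_j\ \ (j<m),\qquad f_m=\sqrt{1-s}\,B_m+\sqrt s\,S_m,\qquad f_j=S_j\ \ (j>m).$$

This encoder is whitened and has $v(f)=d-m+s$.

The two values of a standardized two-point variable can be any distance at least $2$ apart. For $0<s<1$, choose these distances so that $f_m$ takes four distinct values and therefore determines $(B_m,S_m)$. For $s\in\{0,1\}$, $\mathcal Kf_m$ is a multiple of $f_m$. In either case some predictor satisfies $g\circ f=\mathcal Kf$. By (4), its excess risk is

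$$\xi=\sum_j\lambda_j-\|\mathcal Kf\|^2=s\gamma_m+\sum_{j>m}\gamma_j,$$

which is equality in (2). ∎
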